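# Mini-Batch Stochastic Krasnosel'skiĭ–Mann Algorithm in Hadamard Spaces: Exact Conditions for Almost Sure Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mini-batch stochastic Krasnosel'skiĭ–Mann algorithm seeks a fixed point of the mean of random nonexpansive mappings. We extend it from linear spaces to all separable Hadamard spaces, assuming neither a common fixed point nor any moment of the noise beyond the first. For each law bounding the noise, we give a condition on the step sizes and batch sizes that is necessary and sufficient for almost sure weak convergence on all problems obeying that bound. We give a weaker exact condition for bounded fixed point sets. For finitely many mappings on $\mathbb R^d$ with a unique fixed point of the mean, it shows that a constant step size needs only batch sizes growing faster than $\log k$. We also bound the residuals of the best and last iterates.

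## 1 Introduction

### 1.1 Nonexpansive fixed point problem

Let $T$ be a nonexpansive mapping on a Hilbert space that has a fixed point. The Krasnosel'skiĭ–Mann iteration
$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kTx_k,\qquad \alpha_k\in(0,1),$$
converges weakly to a fixed point if $\sum_k\alpha_k(1-\alpha_k)=\infty$ [8]. In large problems $T$ is the mean of random nonexpansive mappings $T_\xi$, and only samples can be evaluated. Such means also arise in Hadamard spaces, which include metric trees and the positive definite matrices with the affine-invariant metric. There the mean is a barycenter [21].

### 1.2 Stochastic Krasnosel'skiĭ–Mann algorithms

Iiduka [9] considered a finite family on $\mathbb R^d$ with uniformly bounded variance and the iteration
$$x_{k+1}=(1-\alpha_k)x_k+\frac{\alpha_k}{b_k}\sum_{i=1}^{b_k}T_{\xi_{k,i}}x_k. \tag{1}$$
The main theorem of [9] gives almost sure convergence under
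$$\sum_k\alpha_k(1-\alpha_k)=\infty,\qquad\sum_k b_k^{-1/2}<\infty. \tag{2}$$
That paper asks what happens under heavy-tailed noise. The closest other results are as follows.

- Bravo and Cominetti [2] treat martingale noise with finite variance. Cortild, Cartis and Peypouquet [5, Theorem 2.13] prove almost sure weak convergence of (1) in separable Hilbert spaces for $b_k=1$ and $(\alpha_k)\in\ell^2\setminus\ell^1$. They need finite variance at only one fixed point.
- Nguyen et al. [16, Theorem 2.3] allow martingale noise with a $p$-th moment, $p>1$, in $\mathbb R^d$. For a bounded fixed point set and nonincreasing $(\alpha_k)\in\ell^p\setminus\ell^1$, they prove that the distance to that set tends to zero. They leave open the boundary case $\alpha_k\asymp k^{-1/p}$ for i.i.d. noise.
- In Hadamard spaces, the stochastic Krasnosel'skiĭ–Mann results we know of [15, 18] require a common fixed point of the sampled mappings. Pischke [17] treats the stochastic proximal point method for minimization.

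### 1.3 Mini-batch stochastic Krasnosel'skiĭ–Mann algorithm

This paper studies the iteration
$$x_{k+1}=\operatorname{bar}\Big((1-\alpha_k)\delta_{x_k}+\frac{\alpha_k}{b_k}\sum_{i=1}^{b_k}\delta_{T_{\xi_{k,i}}x_k}\Big), \tag{3}$$
which is exactly (1) in a Hilbert space. Let $R\ge1$ be an integrable bound for $d(T_\xi x^\star,x^\star)$ at one fixed point $x^\star$ of the mean. Put $\psi(t)=\min\{t,t^2\}$.

Theorem 3.1 shows that (3) converges weakly almost surely on all such problems, in all separable Hadamard spaces, **if and only if**
$$\sum_k\alpha_k(1-\alpha_k)=\infty\quad\text{and}\quad\sum_kb_k\,\mathbb E\,\psi\Big(\frac{\alpha_kR}{b_k}\Big)<\infty. \tag{4}$$
If $\mathbb ER^2<\infty$, the second condition is $\sum_k\alpha_k^2/b_k<\infty$. Hence the theorem contains the convergence theorems of [9] and [5]. It also answers the heavy-tail question of [9] for every integrable law.

Theorem 3.2 treats bounded fixed point sets under a regularity condition that always holds in $\mathbb R^d$. There the exact condition is a strong law of large numbers for one scalar random walk. For a constant step size, a finite family and nondecreasing batch sizes, it reads $b_k/\log k\to\infty$, whereas (2) forces $b_k/k^2\to\infty$. It also settles the boundary case of [16] for sampled nonexpansive mappings. We do not treat the more general martingale noise of [16].

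The main obstacle is that empirical barycenters are biased in curved spaces. We handle it with a bias–variance inequality (Proposition 2.1), a monotone substitute for the residual (Lemma 3.1), and a comparison with the scalar walk (Lemma 3.2).

Several ingredients are borrowed. The replace-one argument was used for barycenters in [3, 7, 20] and for mini-batch proximal methods in [23]. Restarted noiseless trajectories appear in [5, 22], and the symmetrization in Lemma 3.2 follows [10]. Block conditions on the noise go back to the strong law [14] and to stochastic approximation [11].

### Notation and definitions

Throughout, $(X,d)$ is a separable Hadamard space, that is, a complete CAT(0) space. It is *proper* if its closed balls are compact. Fixed point sets of nonexpansive mappings are closed and convex, and projections onto nonempty closed convex sets are nonexpansive [1].

Every bounded sequence $(u_k)$ has a unique *asymptotic center*, the minimizer of $\limsup_kd(u_k,\cdot)$ [6]. The sequence *converges weakly* to $u$ if $u$ is the asymptotic center of each subsequence. This is ordinary weak convergence in Hilbert spaces and metric convergence in proper spaces.

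Let $W$ be the 1-Wasserstein distance on probability measures with finite first moment. For such a measure $\mu$ and a fixed base point $o$, put
$$\Phi_\mu(u)=\int\big[d(u,y)^2-d(o,y)^2\big]\,d\mu(y).$$
This function has a unique minimizer $\operatorname{bar}\mu$. We use the following facts [21, Propositions 2.4, 4.3 and 4.4]:
$$d(u,y)^2+d(v,y')^2-d(u,y')^2-d(v,y)^2\le2d(u,v)\,d(y,y'), \tag{5}$$
$$g_\mu(u):=\big(\Phi_\mu(u)-\min\Phi_\mu\big)^{1/2}\ge d(u,\operatorname{bar}\mu). \tag{6}$$

For independent symmetric real or complex variables $X_1,\dots,X_N$ with partial sums $\Sigma_l$, we use three standard inequalities [13, Chapters 2, 4 and 6].

- **Lévy:** both $\mathrm P(\max_l|\Sigma_l|>t)$ and $\mathrm P(\max_l|X_l|>t)$ are at most $2\mathrm P(|\Sigma_N|>t)$.
- **Contraction:** $\mathrm P(|\sum_la_lX_l|>t)\le2\mathrm P(|\Sigma_N|>t)$ for $a_l\in[-1,1]$.
- **Hoffmann-Jørgensen:** $\mathrm P(|\Sigma_N|>3t)\le\mathrm P(\max_l|X_l|>t)+4\mathrm P(|\Sigma_N|>t)^2$.

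## 2 Stochastic Nonexpansive Fixed Point Problem

### 2.1 Stochastic fixed point problem and examples

**Problem 2.1.** Let $\xi$ be a random element and let $T_\xi\colon X\to X$. Suppose that, for each $x$, the point $T_\xi x$ is measurable in $\xi$ and its law $\mu_x$ has a finite first moment. Define $Tx=\operatorname{bar}\mu_x$. Find a point of $F=\operatorname{Fix}(T)$.

**Assumption 2.1.**

- (A1) Every $T_\xi$ is nonexpansive.
- (A2) There are $x^\star\in F$ and an integrable $R=R(\xi)\ge1$ such that $d(T_\xi x^\star,x^\star)\le R(\xi)$.

Condition (A2) holds whenever $F\ne\emptyset$, since one may take $R=\max\{1,d(T_\xi x^\star,x^\star)\}$. For a finite family, $R$ may be taken constant. We write $\mathcal C(R)$ for the class of all problems, in all separable Hadamard spaces, that satisfy Assumption 2.1 with a bound distributed as $R$.

**Example 2.1.** Assume in each case the measurability and integrability required in Problem 2.1.

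(i) [Zero point problem] In a Hilbert space, let $T_\xi=\mathrm{Id}-\beta A_\xi$, where $A_\xi$ is $\beta/2$-cocoercive. Then $F$ is the zero set of $\mathbb EA_\xi$. This includes smooth convex minimization.

(ii) [Inconsistent feasibility problem] Let $T_\xi$ be the projection onto a nonempty closed convex set $C_\xi\subset X$. Then $F$ is the set of minimizers of
$$f(u)=\mathbb E\big[\operatorname{dist}(u,C_\xi)^2-\operatorname{dist}(o,C_\xi)^2\big].$$

(iii) [Fréchet mean] If $T_\xi$ is the constant mapping with value $Y_\xi$, then $F$ consists of the barycenter of the law of $Y_\xi$.

*Proof.* Only (ii) needs an argument. Write $P=T_\xi$ and $t=d(Px,Pu)$. The projection inequality $d(x,Pu)^2\ge d(x,Px)^2+t^2$ and (5) give
$$0\le d(u,Px)^2-d(u,Pu)^2\le2t\,d(u,x)-t^2\le d(u,x)^2.$$
Taking expectations,
$$f(u)-f(x)\le\Phi_{\mu_x}(u)-\Phi_{\mu_x}(x)\le f(u)-f(x)+d(u,x)^2.$$
By the first inequality, a minimizer of $f$ is a fixed point. By the second and (6), a fixed point minimizes $f$. ∎

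### 2.2 Mini-batch stochastic mapping

The following proposition replaces the unbiasedness of a mini-batch. In a Hilbert space, $g_\mu(u)=\|u-\operatorname{bar}\mu\|$, and part (ii) is the bias–variance identity with the variance doubled.

**Proposition 2.1.**

(i) $g_\mu(u)\le g_\nu(u)+W(\mu,\nu)$ for all $\mu,\nu,u$. In particular, $d(\operatorname{bar}\mu,\operatorname{bar}\nu)\le W(\mu,\nu)$.

(ii) Let $Y_0,\dots,Y_b$ be independent random points with finite second moments, and let $Y_0',\dots,Y_b'$ be an independent copy. Let $w_i\ge0$ sum to $1$. Put $Y=\operatorname{bar}(\sum_iw_i\delta_{Y_i})$ and $\bar\mu=\sum_iw_i\operatorname{Law}(Y_i)$. Then, for all $u\in X$,
$$\mathbb E\,d(Y,u)^2\le g_{\bar\mu}(u)^2+\sum_iw_i^2\,\mathbb E\,d(Y_i,Y_i')^2.$$

*Proof.* (i) Put $v=\operatorname{bar}\mu$ and $w=W(\mu,\nu)$. Integrating (5) over couplings of $\mu$ and $\nu$ gives
$$g_\mu(u)^2=\Phi_\mu(u)-\Phi_\mu(v)\le g_\nu(u)^2-g_\nu(v)^2+2w\,d(u,v).$$
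By (6), $d(u,v)\le g_\nu(u)+g_\nu(v)$. Since $2wg_\nu(v)-g_\nu(v)^2\le w^2$, the right side is at most $(g_\nu(u)+w)^2$. The last claim follows by taking $u=\operatorname{bar}\nu$.

(ii) Let $Y^i$ be the barycenter obtained on replacing $Y_i$ by $Y_i'$. By (i), $d(Y,Y^i)\le w_id(Y_i,Y_i')$. Exchanging $Y_i$ with $Y_i'$ and using (5), we obtain
$$
\begin{aligned}
2\,\mathbb E\big[d(Y,Y_i')^2-d(Y,Y_i)^2\big]
&=\mathbb E\big[d(Y,Y_i')^2+d(Y^i,Y_i)^2-d(Y,Y_i)^2-d(Y^i,Y_i')^2\big]\\
&\le2w_i\,\mathbb E\,d(Y_i,Y_i')^2.
\end{aligned}
$$
By (6), $d(Y,u)^2\le\sum_iw_i[d(u,Y_i)^2-d(Y,Y_i)^2]$. Since $Y_i'$ is independent of $Y$, it follows that
$$\mathbb E\,d(Y,u)^2\le\Phi_{\bar\mu}(u)-\mathbb E\Phi_{\bar\mu}(Y)+\sum_iw_i^2\,\mathbb E\,d(Y_i,Y_i')^2.$$
Finally, $\Phi_{\bar\mu}(Y)\ge\min\Phi_{\bar\mu}$. ∎

For $\alpha\in(0,1)$ and $\boldsymbol\xi=(\xi_1,\dots,\xi_b)$, define
$$\nu_{\alpha,x}=(1-\alpha)\delta_x+\alpha\mu_x,\qquad S_\alpha x=\operatorname{bar}\nu_{\alpha,x},$$
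$$S_{\alpha,\boldsymbol\xi}x=\operatorname{bar}\Big((1-\alpha)\delta_x+\frac\alpha b\sum_{i=1}^b\delta_{T_{\xi_i}x}\Big).$$
By (A1), both $W(\mu_x,\mu_y)$ and $W(\nu_{\alpha,x},\nu_{\alpha,y})$ are at most $d(x,y)$, and the same bound holds for the empirical measures. Thus $T$, $S_\alpha$ and every $S_{\alpha,\boldsymbol\xi}$ are nonexpansive.

## 3 Mini-Batch Stochastic Krasnosel'skiĭ–Mann Algorithm

**Algorithm 1.** Choose $x_0\in X$ and deterministic sequences $\alpha_k\in(0,1)$ and $b_k\in\mathbb N$. For $k=0,1,\dots$:

1. Draw fresh independent copies $\boldsymbol\xi_k=(\xi_{k,1},\dots,\xi_{k,b_k})$ of $\xi$.
2. Set $x_{k+1}=S_{\alpha_k,\boldsymbol\xi_k}x_k$.

For $b_k=1$, this is the usual geodesic step from $x_k$ toward $T_{\xi_{k,1}}x_k$.

We use the abbreviations
$$\tau_k=\alpha_k(1-\alpha_k),\qquad h_k=\alpha_k/b_k,\qquad e_k=b_k\,\mathbb E\psi(h_kR).$$
Let $x_k^{m,u}$, $k\ge m$, be the run started from $u$ at time $m$ with the same samples. Define the noiseless run by $z_m^{m,u}=u$ and $z_{k+1}^{m,u}=S_{\alpha_k}z_k^{m,u}$.

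With independent uniform signs $\omega_{k,i}\in\{\pm1\}$, independent of the samples, define the scalar walk
$$Z_{m,n}=\sum_{k=m}^{n-1}\sum_{i=1}^{b_k}\omega_{k,i}h_kR(\xi_{k,i}).$$
Truncating the summands at $1$ and applying Chebyshev's inequality gives
$$\mathrm P(|Z_{m,n}|>t)\le t^{-2}\sum_{k=m}^{n-1}e_k\qquad(0<t\le1). \tag{7}$$

### 3.1 Convergence

The first lemma concerns the noiseless run. It uses $G(x)=g_{\mu_x}(x)\ge d(x,Tx)$ in place of the residual.

**Lemma 3.1.** Under Assumption 2.1, let $q\in F$, $x\in X$ and $x^+=S_\alpha x$. Then $G(x^+)\le G(x)$ and
$$d(x^+,q)^2\le g_{\nu_{\alpha,x}}(q)^2\le d(x,q)^2-\alpha(1-\alpha)\max\{d(x,Tx),G(x^+)\}^2. \tag{8}$$
Consequently, $z_k=z_k^{m,u}$ satisfies, for $n\ge m$,
$$d(z_n,q)^2+d(z_n,Tz_n)^2\sum_{k=m}^{n-1}\tau_k\le d(u,q)^2. \tag{9}$$

*Proof.* Put $\ell=d(x,x^+)$ and $r=g_{\mu_x}(x^+)$. By (6) and Proposition 2.1(i),
$$\max\{d(x,Tx),G(x^+)\}\le\ell+r.$$
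Since $\Phi_\mu$ is affine in $\mu$, every $v\in X$ satisfies
$$d(x^+,v)^2\le g_{\nu_{\alpha,x}}(v)^2=(1-\alpha)\big[d(v,x)^2-\ell^2\big]+\alpha\big[g_{\mu_x}(v)^2-r^2\big]. \tag{10}$$

Take $v=q$. Proposition 2.1(i) gives $g_{\mu_x}(q)\le g_{\mu_q}(q)+d(x,q)=d(x,q)$. Together with $(1-\alpha)\ell^2+\alpha r^2\ge\alpha(1-\alpha)(\ell+r)^2$, this proves (8).

Take $v=Tx$ and put $t=d(x^+,Tx)$. Since $d(Tx,x)\le\ell+t$, inequality (10) gives
$$2\alpha tr\le\alpha(t^2+r^2)\le2(1-\alpha)\ell t.$$
Hence $r\le(1-\alpha)\ell/\alpha$. This also holds if $t=0$, because then $r=0$.

Finally, take $v=x$. Then
$$G(x)^2\ge r^2+\frac{2-\alpha}{\alpha}\ell^2\ge(r+\ell)^2\ge G(x^+)^2.$$
Summing (8) and using $G(z_{k+1})\ge G(z_n)\ge d(z_n,Tz_n)$ for $k<n$ proves (9). ∎

The second lemma bounds the probability of leaving the noiseless run by a tail probability of the scalar walk.

**Lemma 3.2.** Under Assumption 2.1, let $M\ge0$ and $\epsilon\in(0,1)$. There is $\kappa\in(0,1)$, depending only on $M$ and $\epsilon$, with the following property. If $d(u,x^\star)\le M$ and $\sum_{k=m}^{n-1}e_k\le\kappa$, then
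$$\mathrm P\Big(\max_{m\le k\le n}d(x_k^{m,u},z_k^{m,u})>\epsilon\Big)\le10\,\mathrm P(|Z_{m,n}|>\kappa).$$

*Proof.* Set
$$L=2M+3,\qquad\gamma=\frac{\epsilon^2}{32L},\qquad\kappa=\frac{\epsilon^2\gamma^2}{14L^2},\qquad\eta_k(\xi)=h_kR(\xi)\mathbf 1\{h_kR(\xi)\le\gamma\}.$$
Let $T^k_\xi=T_\xi$ if $h_kR(\xi)\le\gamma$, and $T^k_\xi=\mathrm{Id}$ otherwise. Let $(y_k)$ be the run from $y_m=u$ that uses $T^k_\xi$ at step $k$. Put
$$z_k=z_k^{m,u},\qquad D_k=d(y_k,z_k),\qquad\theta=\inf\{k\ge m:D_k>\epsilon\}.$$
Write $\mathbb E_k$ for expectation conditional on the samples drawn before step $k$.

*Step 1: drift.* On $\{k<\theta\}$, inequality (9) gives $d(y_k,x^\star)\le M+1$. Therefore
$$d(T_\xi y_k,y_k)\le LR(\xi),\qquad h_kd(T_\xi^ky_k,y_k)\le L\eta_k(\xi). \tag{11}$$
Apply Proposition 2.1(ii) conditionally, with $Y_0=y_k$, $w_0=1-\alpha_k$, and $Y_i=T^k_{\xi_{k,i}}y_k$, $w_i=h_k$ for $i\ge1$. By (11), the variance term is at most $4L^2b_k\mathbb E\eta_k^2\le4L^2e_k$.

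Since $t\mathbf 1\{t>\gamma\}\le\psi(t)/\gamma$, Proposition 2.1(i) gives
$$g_{\bar\mu}(z_{k+1})\le W(\bar\mu,\nu_{\alpha_k,z_k})\le D_k+Lb_k\mathbb E\big[h_kR\,\mathbf 1\{h_kR>\gamma\}\big]\le D_k+Le_k/\gamma.$$
As $D_k\le1$ and $e_k\le1$, we obtain
$$\mathbb E_kD_{k+1}^2\le D_k^2+7L^2\gamma^{-2}e_k\quad\text{on }\{k<\theta\}.$$
Define $U_k=\min\{D_k^2,1\}$ and $\Delta_k=\mathbf 1\{k<\theta\}(U_{k+1}-\mathbb E_kU_{k+1})$. On $\{\theta\le n\}$, telescoping yields
$$\epsilon^2<U_\theta\le\sum_{k=m}^{n-1}\Delta_k+\frac{\epsilon^2}2. \tag{12}$$

*Step 2: exponential moments.* On $\{k<\theta\}$, change one sample of step $k$ from $\xi$ to $\xi'$. By (11) and Proposition 2.1(i), $U_{k+1}$ changes by at most $2L(\eta_k(\xi)+\eta_k(\xi'))$.

Reveal the samples of step $k$ one at a time. This writes $\Delta_k$ as a sum of $b_k$ martingale differences. Conditionally on the past, each has the form $\phi(\xi)-\mathbb E\phi(\xi')$, where $\xi'$ is an independent copy and $|\phi(\xi)-\phi(\xi')|$ obeys the bound just stated. Jensen's inequality, symmetry and convexity give, for $\lambda>0$,
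$$\mathbb Ee^{\lambda(\phi(\xi)-\mathbb E\phi(\xi'))}\le\mathbb E\cosh\big(\lambda(\phi(\xi)-\phi(\xi'))\big)\le\mathbb E\cosh(4L\lambda\eta_k).$$
Let $\tilde Z=\sum_{k=m}^{n-1}\sum_i\omega_{k,i}\eta_k(\xi_{k,i})$. Iterating the last inequality gives $\mathbb Ee^{\lambda\sum_k\Delta_k}\le\mathbb Ee^{4L\lambda\tilde Z}$. With $s=4L\lambda$, inequality (12) implies
$$\mathrm P(\theta\le n)\le e^{-4\gamma s}\,\mathbb Ee^{s\tilde Z}\qquad(s>0). \tag{13}$$

*Step 3: return to tail probabilities.* Order the summands lexicographically. Let $B$ be the event that some partial sum of $Z_{m,n}$ exceeds $\gamma/2$ in modulus, and put $\pi=\mathrm P(B)$.

Outside $B$, every sum of consecutive summands has modulus at most $\gamma$. In particular, nothing is truncated there, so $y_k=x_k^{m,u}$ for $m\le k\le n$. It also follows that a sum of consecutive summands of $\tilde Z$ exceeds $\gamma$ in modulus with probability at most $\pi$.

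When a partial sum of $\tilde Z$ first exceeds $2\gamma l$ in modulus, it does so by at most $\gamma$. To exceed $2\gamma(l+1)$, it then needs a later sum of consecutive summands of modulus greater than $\gamma$. Independence and induction give
$$\mathrm P(|\tilde Z|>2\gamma l)\le\pi^l\qquad(l\ge1).$$
Suppose $\pi<1/2$. Take $\bar\pi\in(\pi,1/2)$ and choose $s$ with $e^{2\gamma s}=1/(2\bar\pi)$. Then
$$\mathbb Ee^{s\tilde Z}\le\sum_{l\ge0}e^{2\gamma s(l+1)}\bar\pi^l=1/\bar\pi.$$
Thus (13) gives $\mathrm P(\theta\le n)\le4\bar\pi$. Letting $\bar\pi\downarrow\pi$, we get $\mathrm P(\theta\le n)\le4\pi$, which is trivial if $\pi\ge1/2$.

The probability in the lemma is therefore at most $5\pi$. Lévy's inequality and $\kappa\le\gamma/2$ finish the proof. ∎

The main theorem follows from these two lemmas.

**Theorem 3.1.** Fix an integrable $R\ge1$ and sequences $(\alpha_k)$, $(b_k)$. The following are equivalent.

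(i) Condition (4) holds: $\sum_k\tau_k=\infty$ and $\sum_ke_k<\infty$.

(ii) For every problem in $\mathcal C(R)$ and every $x_0$, almost surely $d(x_k,Tx_k)\to0$ and $(x_k)$ converges weakly to a point of $F$.

(iii) For every problem in $\mathcal C(R)$ with $X=\mathbb R$ or $X=\mathbb R^2$, and every $x_0$, the sequence $(x_k)$ converges to a point of $F$ with positive probability.

*Proof.* **(i) ⇒ (ii).** Let $n\to\infty$ in Lemma 3.2 and use (7). For all large $m$, uniformly over $d(u,x^\star)\le M$,
$$\mathrm P\Big(\sup_{k\ge m}d(x_k^{m,u},z_k^{m,u})>\epsilon\Big)\le10\kappa^{-2}\sum_{k\ge m}e_k. \tag{14}$$
The right side tends to zero as $m\to\infty$.

First take $u=x^\star$. Then $z_k^{m,u}=x^\star$ by (9), and $d(x_k,x_k^{m,u})\le d(x_m,x^\star)$ by nonexpansivity. Hence (14) shows that $(x_k)$ is almost surely bounded.

Next apply (14) conditionally with $u=x_m$, on the event $d(x_m,x^\star)\le M$. Let $m\to\infty$ and then $M\to\infty$. Almost surely, for each rational $\epsilon\in(0,1)$ there is an $m$ such that
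$$\sup_{k\ge m}d(x_k,z_k^{m,x_m})\le\epsilon.$$
Fix such an outcome. By Lemma 3.1, the noiseless run has residuals tending to zero and nonincreasing distances to each $q\in F$. Hence $\limsup_kd(x_k,Tx_k)\le2\epsilon$, and the upper and lower limits of $d(x_k,q)$ differ by at most $2\epsilon$. As $\epsilon$ is arbitrary, $d(x_k,Tx_k)\to0$ and $\Lambda(q)=\lim_kd(x_k,q)$ exists for every $q\in F$.

We conclude by Opial's argument. Let $c$ be the asymptotic center of a subsequence $(x_{k_j})$. Since
$$\limsup_jd(x_{k_j},Tc)\le\limsup_jd(x_{k_j},c),$$
uniqueness gives $c\in F$. In particular, the asymptotic center $c_0$ of the whole sequence lies in $F$. The definition of $c$ gives $\Lambda(c)\le\Lambda(c_0)$, so $c=c_0$.

**(ii) ⇒ (iii)** is immediate.

**(iii) ⇒ (i).** On $\mathbb R^2=\mathbb C$, take $T_\xi x=\mathrm ix$ and $x_0=1$. Then $F=\{0\}$ and $|x_K|^2=\prod_{k<K}(1-2\tau_k)$. Every factor is at least $1/2$, so convergence to $0$ forces $\sum_k\tau_k=\infty$.

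For the second condition, choose $t_0\ge1$ so large that
$$c:=\frac{\mathbb E[R\,\mathbf 1\{R>t_0\}]}{\mathrm P(R\le t_0)}\le\frac12.$$
Let $\xi=(R,\omega)$, where $\omega$ is an independent uniform sign. Put $\zeta=R$ if $R>t_0$, and $\zeta=\omega/2-c$ otherwise. Then $\mathbb E\zeta=0$ and $|\zeta|\le R$. The mappings $T_\xi x=x+\zeta$ on $\mathbb R$ define a problem in $\mathcal C(R)$ with $T=\mathrm{Id}$.

By (iii) and the zero–one law, $\sum_k\alpha_k\bar\zeta_k$ converges almost surely, where $\bar\zeta_k$ is the $k$-th batch mean. These means are uniformly integrable, so $\mathbb E|\alpha_k\bar\zeta_k|\to0$. Jensen's inequality gives
$$\mathbb E\Big|h_k\sum_{i\le l}\zeta_{k,i}\Big|\le\mathbb E|\alpha_k\bar\zeta_k|\qquad(l\le b_k).$$
Thus $h_k\to0$, and the ungrouped series with terms $h_k\zeta_{k,i}$ converges in probability. Its terms are independent, so it converges almost surely.

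Apply Kolmogorov's three-series theorem with threshold $1$. For large $k$, the events $\{h_k|\zeta|>1\}$ and $\{h_kR>1\}$ coincide, and $\zeta=R$ on them. The series of truncated means therefore gives
$$\sum_kb_k\,\mathbb E\big[h_kR\,\mathbf 1\{h_kR>1\}\big]<\infty.$$
The series of truncated variances gives $\sum_kb_kh_k^2V_k<\infty$, where $V_k=\operatorname{Var}(\zeta\mathbf 1\{h_k|\zeta|\le1\})$. For large $k$,
$$V_k\ge\tfrac14\mathrm P(R\le t_0),\qquad\mathbb E\big[R^2\mathbf 1\{h_kR\le1\}\big]\le t_0^2+(\mathbb ER)^2+V_k.$$
Hence $\sum_kb_k\mathbb E[h_k^2R^2\mathbf 1\{h_kR\le1\}]<\infty$. Adding the two series proves $\sum_ke_k<\infty$. ∎

If $\mathbb ER^p<\infty$ for some $p\in(1,2]$, then
$$\alpha_k^2/b_k\le e_k\le\alpha_k^pb_k^{1-p}\,\mathbb ER^p. \tag{15}$$
In particular, (2) implies (4) for a finite family. For any integrable $R$ and constant $\alpha_k=\alpha$, we have $e_k=\alpha\mathbb E[R\min\{1,\alpha R/b_k\}]$. This tends to zero as $b_k\to\infty$, so sufficiently fast batch growth always ensures (4).

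**Remark 3.1.** The barycenter in (3) must be taken jointly. Averaging the batch first and then making a geodesic step can give the wrong limit.

To see this, glue three unit segments at a point $o$. Let $T_\xi$ be constant, equal to one of the three endpoints with probabilities $1/2,1/4,1/4$. Then $F=\{o\}$. The midpoint of two samples equals these endpoints with probabilities $1/4,1/16,1/16$, and equals $o$ otherwise. Its barycenter lies on the first segment at distance $1/8$ from $o$. By Theorem 3.1, applied to the midpoints with batch size one, the two-stage scheme with $\alpha_k=1/(k+2)$ converges to that point.

### 3.2 Convergence for bounded fixed point sets

The second counterexample above has a line of fixed points. We now determine the exact condition under the following additional assumption.

- (A3) $F$ is bounded, and every bounded sequence with $d(u_j,Tu_j)\to0$ satisfies $\operatorname{dist}(u_j,F)\to0$.

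The second requirement is automatic when $X$ is proper. Both requirements hold when $T$ is a strict contraction.

Suppose $\sum_k\tau_k=\infty$. Put $n_0=0$, and let $n_{j+1}$ be the least $n$ with $\sum_{k=n_j}^{n-1}\tau_k\ge1$. Write $I_j=\{n_j,\dots,n_{j+1}-1\}$ and $Z_j=Z_{n_j,n_{j+1}}$. Then $1\le\sum_{k\in I_j}\tau_k\le5/4$.

**Theorem 3.2.** Fix an integrable $R\ge1$. Suppose that $\sum_k\tau_k=\infty$, and that either $\mathbb ER^2<\infty$ or $\sup_k\alpha_k<1$. The following are equivalent.

(i) $Z_j\to0$ almost surely, or equivalently,
$$\sum_j\mathrm P(|Z_j|>\epsilon)<\infty\quad\text{for all }\epsilon>0. \tag{16}$$

(ii) For every problem in $\mathcal C(R)$ satisfying (A3), and every $x_0$, we have $\operatorname{dist}(x_k,F)\to0$ almost surely.

(iii) For $T_\xi x=\mathrm ix+\omega R$ on $\mathbb C$, where $\omega$ is an independent uniform sign, and $x_0=0$, we have $x_k\to0$ with positive probability.

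*Proof.* **(i) ⇒ (ii).** We first show that $E_j:=\sum_{k\in I_j}e_k\to0$. Put $v_j=\sum_{k\in I_j}\alpha_k^2/b_k$. Conditionally on the samples, $Z_j$ is a sum of random signs with variance at least $v_j$. Its conditional fourth moment is at most three times the square of that variance. The Paley–Zygmund inequality gives $\mathrm P(|Z_j|\ge\sqrt{v_j}/2)\ge3/16$, so $v_j\to0$.

If $\mathbb ER^2<\infty$, then $E_j\le v_j\mathbb ER^2\to0$. If $\bar\alpha=\sup_k\alpha_k<1$, use $h_k\le\sqrt{v_j}$ for $k\in I_j$ and dominated convergence:
$$E_j\le\frac{5}{4(1-\bar\alpha)}\,\mathbb E\big[R\min\{1,\sqrt{v_j}R\}\big]\to0.$$

Fix $\rho\in(0,1)$. The set $F_\rho=\{u:\operatorname{dist}(u,F)\le\rho\}$ is bounded, closed and convex. By (9), a noiseless run started in $F_\rho$ at time $n_j$ stays in $F_\rho$, and its value $z$ at time $n_{j+1}$ satisfies
$$\operatorname{dist}(z,F)^2+d(z,Tz)^2\le\rho^2.$$
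There is $c\in(0,\rho)$ such that every point satisfying this inequality has $\operatorname{dist}(z,F)\le\rho-c$. Otherwise some bounded sequence would have distances tending to $\rho$ and residuals tending to zero, contrary to (A3).

Put $d_k=\operatorname{dist}(x_k,F)$, and let $u_j$ be the projection of $x_{n_j}$ onto $F_\rho$. Then $d(x_{n_j},u_j)=(d_{n_j}-\rho)^+$, and $u_j$ is independent of the samples in block $j$. Apply Lemma 3.2 conditionally, with $M=1+\operatorname{diam}F$ and $\epsilon=c/2$. By (16) and the Borel–Cantelli lemma, almost surely, for all large $j$,
$$\max_{n_j\le k\le n_{j+1}}d\big(x_k^{n_j,u_j},z_k^{n_j,u_j}\big)\le c/2.$$
Nonexpansivity gives $d(x_k,x_k^{n_j,u_j})\le(d_{n_j}-\rho)^+$. Therefore
$$d_{n_{j+1}}\le\max\{d_{n_j},\rho\}-c/2,\qquad\max_{k\in I_j}d_k\le\max\{d_{n_j},\rho\}+c/2.$$
The first inequality gives $d_{n_j}\le\rho$ for all large $j$. The second then gives $\limsup_kd_k\le2\rho$. Let $\rho\to0$ along a sequence.

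**(ii) ⇒ (iii)** holds because this problem lies in $\mathcal C(R)$ and has $F=\{0\}$.

**(iii) ⇒ (i).** Put $\chi_k=1-\alpha_k+\mathrm i\alpha_k$. Then $e^{-2\tau_k}\le|\chi_k|\le1$, and
$$H_j:=x_{n_{j+1}}-\Big(\prod_{k\in I_j}\chi_k\Big)x_{n_j}=\sum_{k\in I_j}c_kh_k\sum_{i=1}^{b_k}\omega_{k,i}R(\xi_{k,i}),$$
with deterministic coefficients satisfying $|c_k|\ge e^{-5/2}>1/13$.

The $H_j$ are independent and tend to zero with positive probability. By the second Borel–Cantelli lemma, $\sum_j\mathrm P(|H_j|>\epsilon)<\infty$ for all $\epsilon>0$. Apply the contraction inequality to the real and imaginary parts of the multipliers $c_k^{-1}$. It gives $\mathrm P(|Z_j|>26\epsilon)\le4\mathrm P(|H_j|>\epsilon)$, which proves (16). ∎

The two exact conditions can be made explicit for standard schedules.

**Corollary 3.1.** In each row below, the second column is equivalent to (4), and the third is equivalent to (16).

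| Setting | All problems | Problems satisfying (A3) |
|---|---|---|
| $\alpha_k=\alpha$, $R$ constant | $\sum_k1/b_k<\infty$ | $\sum_ke^{-\epsilon b_k}<\infty$ for all $\epsilon>0$ |
| $b_k=1$, $\alpha_k=(k+2)^{-a}$, $0<a\le1/2$ | never | $\mathbb ER^{1/a}<\infty$ |
| $b_k=1$, $\alpha_k=(k+2)^{-a}$, $1/2<a<1$ | $\mathbb ER^{1/a}<\infty$ | $\mathbb ER^{1/a}<\infty$ |
| $b_k=1$, $\alpha_k=1/(k+2)$ | $\mathbb E[R\log R]<\infty$ | always |

For nondecreasing $(b_k)$, the last entry of the first row is equivalent to $b_k/\log k\to\infty$.

*Proof.* The second column follows from (15) and the order of $\sum_k\psi(t(k+2)^{-a})$ for $t\ge1$. This sum is infinite for $a\le1/2$, of order $t^{1/a}$ for $1/2<a<1$, and of order $t(1+\log t)$ for $a=1$.

For constant $\alpha$, the blocks have a fixed length. By Lévy's inequality, (16) is equivalent to $\sum_k\mathrm P(|\bar\omega_k|>t)<\infty$ for all $t>0$, where $\bar\omega_k$ is the mean of $b_k$ signs. Hoeffding's inequality proves that the stated condition is sufficient. Conversely, (16) forces $v_j\to0$, hence $b_k\to\infty$. Cramér's theorem gives $\mathrm P(|\bar\omega_k|>t)=e^{-b_k(I(t)+o(1))}$, where $I(t)\to0$ as $t\to0$. This proves necessity.

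If $(b_k)$ is nondecreasing, summability gives $ke^{-\epsilon b_k}\to0$ for all $\epsilon>0$. Hence $b_k/\log k\to\infty$, and the converse is immediate.

Now let $b_k=1$ and $a<1$. The scalar criterion is a classical one for delayed sums (compare [4, 12]), and we include a proof. By Lévy's inequality, (16) implies $\alpha_kR(\xi_{k,1})\to0$ almost surely, and hence $\mathbb ER^{1/a}<\infty$.

Conversely, this moment gives $\sum_k\mathrm P(\alpha_kR>t)<\infty$ for all $t>0$. With $p=\min\{2,1/a\}$, inequality (15) gives $E_j=O(j^{-a(p-1)})$. By (7), there is an integer $l\ge1$ such that $\sum_j\mathrm P(|Z_j|>t)^{2^l}<\infty$ for all $t>0$. Each application of the Hoffmann-Jørgensen inequality halves this exponent, which yields (16).

For $a=1$, the symmetric series $\sum_k\omega_{k,1}R(\xi_{k,1})/(k+2)$ converges almost surely by the three-series theorem, since $\mathbb ER<\infty$. Thus $Z_j\to0$. ∎

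### 3.3 Convergence rate

Proposition 2.1 and Lemma 3.1 also carry the Hilbert space rate arguments of [5, 9] over to Hadamard spaces.

**Theorem 3.3.** Under Assumption 2.1, suppose that $\sigma^2=\mathbb E\,d(T_\xi x^\star,x^\star)^2<\infty$. Put
$$A_K=\big(d(x_0,x^\star)^2+\sigma^2\big)\exp\Big(8\sum_{k<K}\alpha_k^2/b_k\Big).$$
Then, for $0\le m<K$,
$$\min_{k<K}\mathbb E\,d(x_k,Tx_k)^2\le\frac{A_K}{\sum_{k<K}\tau_k},$$
$$\mathbb E\,d(x_K,Tx_K)^2\le\frac{2A_K}{\sum_{k=m}^{K-1}\tau_k}+64A_K\sum_{k=m}^{K-1}\frac{\alpha_k^2}{b_k}.$$

*Proof.* Put $s_k=\mathbb E\,d(x_k,x^\star)^2+\sigma^2$. For every $x$,
$$\mathbb E\,d(T_\xi x,T_{\xi'}x)^2\le8\big(d(x,x^\star)^2+\sigma^2\big).$$
Proposition 2.1(ii) with $u=x^\star$, together with (8), gives
$$s_{k+1}+\tau_k\mathbb E\,d(x_k,Tx_k)^2\le(1+8\alpha_k^2/b_k)s_k.$$
By induction, $s_n+\sum_{k<n}\tau_k\mathbb E\,d(x_k,Tx_k)^2\le A_n$ for all $n$. This proves the first bound.

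Let $z_k=z_k^{m,x_m}$. Proposition 2.1 with $u=z_{k+1}$ gives
$$\mathbb E\,d(x_{k+1},z_{k+1})^2\le\mathbb E\,d(x_k,z_k)^2+8A_K\alpha_k^2/b_k\qquad(m\le k<K).$$
Sum these inequalities. The second bound then follows from (9) and
$$d(x_K,Tx_K)^2\le2d(z_K,Tz_K)^2+8d(x_K,z_K)^2.\qquad∎$$

For a constant step size, $\sum_k1/b_k<\infty$ gives the best-iterate rate $O(K^{-1/2})$ of [9] for the expected residual. If $b_k\ge(k+1)^2$, taking $m=\lfloor K/2\rfloor$ gives the same rate for the last iterate. For constant batches in Euclidean spaces, sharper last-iterate bounds are known [22].

### 3.4 Applying the theorems to Example 2.1

*Example 2.1(i).* Suppose that $\|A_\xi x^\star\|$ has a finite $p$-th moment at one zero $x^\star$ of $\mathbb EA_\xi$, where $1<p\le2$. With constant $\alpha$ and $\sum_kb_k^{1-p}<\infty$, the iteration
$$x_{k+1}=x_k-\frac{\alpha\beta}{b_k}\sum_{i=1}^{b_k}A_{\xi_{k,i}}x_k$$
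converges weakly almost surely to a zero. The zero set may be unbounded.

*Example 2.1(ii).* Suppose that $f$ has a minimizer and $\mathbb E\operatorname{dist}(o,C_\xi)^2<\infty$. At step $k$, move the fraction $\alpha_k$ of the way toward the projection onto one random set. If $(\alpha_k)\in\ell^2\setminus\ell^1$, the iterates converge weakly almost surely to a minimizer of $f$, even when the sets have no common point.

*Example 2.1(iii).* Here (A3) holds in every Hadamard space, so Theorem 3.2 gives metric convergence. The choice $b_k=1$ and $\alpha_k=1/(k+2)$ recovers Sturm's strong law for inductive means [21].

## 4 Conclusion and Future Work

For every integrable noise law, condition (4) characterizes the schedules for which the mini-batch algorithm converges almost surely on all problems. Nonpositive curvature and infinite dimension impose no requirement beyond those already needed in the Euclidean plane. For bounded regular fixed point sets, the exact condition is the scalar strong law (16).

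Both characterizations concern classes of problems, and an individual problem may converge under weaker conditions. Theorem 3.2 leaves open the case in which $\mathbb ER^2=\infty$ and $\sup_k\alpha_k=1$ hold together. It also remains to treat sampled mappings that are nonexpansive only on average, and to account for the cost of computing the barycenter when $b_k>1$.
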